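# SEQUENTIAL DEMIXING IN POISSON MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

Units carry i.i.d. rates with density $f$ on a known interval $[a,b]\subset(0,\infty)$. A total of $n$ Poisson counts is taken, each from a new unit or from one already seen, and the choice may depend on the earlier counts. For $f$ in a Hölder ball of order $\nu>0$ and a fixed $x\in(a,b)$, we find the exact asymptotic minimax mean squared error for the mixing distribution function $F(x)$, over all designs and estimators. It is
$$\Big(\frac{A\bar f}{2\nu+2}\Big)^2\,\frac{x\log^2 n}{n},\qquad A=1.3069\ldots,$$
where $\bar f$ is the largest value of $f(x)$ in the ball. It is attained by a randomized stopping rule with a square root boundary. The rate can be attained without knowing $\nu$, but the constant cannot.

We also find the minimax rates for the density, with and without sequential design. For noninteger $\nu$, we find the sequential minimax rate for the integral of $f$ against any finite signed measure compactly supported in $(a,b)$. The results extend to discrete exponential families.

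*Key words and phrases.* Poisson mixtures, demixing, sequential design, exact minimax constant, square root boundary, nested simulation.

## 1. Introduction

We study the following design problem. Units $i=1,2,\dots$ carry unobserved i.i.d. rates $\theta_i$ with density $f$ and distribution function $F$. Given the rates, unit $i$ can supply independent Poisson counts $X_{i1},X_{i2},\dots$ with mean $\theta_i$. We can afford $n$ counts. From which units should they be taken, and how well can the mixing distribution then be estimated?

A *design* selects a unit at each of at most $n$ steps and observes its next count. The selection may depend on the counts already seen and on an independent randomization. The design is *nonsequential* if it uses only the randomization.

Classical demixing takes one count per unit, and its rates are logarithmic [Zhang (1995), Loh and Zhang (1996)]. Hengartner (1997) showed that an orthogonal polynomial estimator has mean integrated squared error (MISE) of order $(\log n/\log\log n)^{-2\nu}$ at smoothness $\nu$, without knowledge of $\nu$. He also showed that this order is optimal over Sobolev balls. Roueff and Rydén (2005) extended that theory. For growing exposures fixed in advance, see Fathallah (2026) in the Poisson case and Lee and Kennedy (2026) in the binomial case.

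The allocation of observations has been studied mainly under the name of nested simulation. For $F(x)$, Gordy and Juneja (2010) obtained mean squared error (MSE) of order $n^{-2/3}$ by equal allocation. Broadie, Du and Moallemi (2011) came arbitrarily close to $n^{-4/5}$ by sequential allocation. The work closest to ours is Giles and Haji-Ali (2019), whose sequential multilevel algorithm reaches the order $n^{-1}\log^2n$. For the density, Steckley et al. (2016) obtained the orders $n^{-4/7}$ and $n^{-8/11}$. These results describe particular algorithms, and they leave open what the best design can do.

Lower bounds over sequential designs appear in Lee and Valiant (2021), for coins whose biases are separated by a gap, and in Wang et al. (2022), for several functionals under Gaussian noise. The latter report a cost of order $\varepsilon^{-5/2}$, up to logarithms, for estimating the median to accuracy $\varepsilon$. This exponent differs from the exponent 2 for $F(x)$. Their problem is not treated here.

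The main result of this paper determines the best possible performance, including the constant. Let $\mathscr F_{\nu,M}$ be the Hölder ball defined in (3), let $a<x<b$, and put $\bar f=\sup\{f(x):f\in\mathscr F_{\nu,M}\}$. Then
$$\inf_{\text{designs}}\ \inf_{\hat F}\ \sup_{f\in\mathscr F_{\nu,M}}E_f\big(\hat F-F(x)\big)^2\ \sim\ \Big(\frac{A\bar f}{2\nu+2}\Big)^2\frac{x\log^2n}{n},\tag{1}$$
where $A=1.3069\ldots$ is the point at which $e^{-z^2/2}\int_0^ze^{u^2/2}du$ is largest.

The optimal design follows a unit only while its total $N_k$ after $k$ counts stays within about $A\sqrt{kx}$ of $kx$. For this boundary, the stopped value of $N_k-kx$ is nearly unbiased for a multiple of the *sign* of $\theta-x$ when $\theta$ is near $x$. Averaging over units therefore estimates $F(x)$. A vanishing fraction of the budget removes the remaining bias.

Section 2 constructs the estimator. Section 3 proves the lower bound and shows that the constant cannot be attained adaptively. Section 4 treats the density, general linear functionals and nonsequential designs. Sequential design gains a power of $n$ for both $F(x)$ and $f(x)$, but it does not improve the order of the MISE.

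## 2. Square root boundary estimator

The proofs apply to any family
$$P_\theta[X=j]=w_je^{j\eta(\theta)}/Z(\theta),\qquad j=0,1,\dots,\qquad w_0,w_1>0,\tag{2}$$
indexed by its mean $\theta$, which ranges over an open interval containing $[a,b]$. This includes the Poisson, Bernoulli and negative binomial families. Let $V(\theta)$ be the variance. Fix $x\in(a,b)$ and write
$$\sigma^2=V(x),\qquad\delta=\theta-x.$$
For Poisson counts, $\sigma^2=x$. Fix also an interval $[a',b']$ of means with $a'<a$ and $b'>b$.

For $M>0$ and $\nu=r+\alpha$, with $r\ge0$ an integer and $0<\alpha\le1$, let
$$\mathscr F_{\nu,M}=\big\{\text{densities }f\text{ on }[a,b]:\ |f^{(r)}(t)-f^{(r)}(s)|\le M|t-s|^\alpha\big\}.\tag{3}$$
This class is uniformly bounded and equicontinuous. Positive constants $C,c$ may depend on the family, on $x$, on the class of densities and on fixed auxiliary functions.

Let $N_k$ be the total of the first $k$ counts of a unit, and let $p_k(y;\theta)=P_\theta[N_k=y]$. Then
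$$\partial_\theta\log p_k(y;\theta)=(y-k\theta)/V(\theta).\tag{4}$$
Put $\zeta=|y-k\theta|/\sqrt k$. The next two derivatives of $\log p_k$ are $O(k(1+\zeta))$, so on $[a',b']$,
$$|\partial_\theta^jp_k(y;\theta)|\le Ck^{j/2}(1+\zeta)^jp_k(y;\theta),\qquad j\le3.\tag{5}$$
Every moment of $(N_k-k\theta)/\sqrt k$ is bounded, uniformly in $k$ and $\theta\in[a',b']$.

With $\varphi$ the standard normal density, define
$$H(z)=e^{-z^2/2}\int_0^ze^{u^2/2}du=\int_0^\infty\sin(zv)e^{-v^2/2}dv=\int_0^\infty\frac{\varphi(v-z)-\varphi(v+z)}{v}\,dv.\tag{6}$$
The three expressions agree because each solves $H'=1-zH$ with $H(0)=0$. The function $H$ is odd, is positive on $(0,\infty)$ and vanishes at infinity. At a positive critical point, $H''=-H<0$. So there is exactly one such point $A$, and
$$H'(z)>0\ \text{ for }|z|<A,\qquad H'(z)<0\ \text{ for }|z|>A,\qquad\max|H|=1/A.\tag{7}$$

### 2.1. *Estimating the sign of $\theta-x$*

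Write $p_k=p_k(\cdot\,;x)$, and define on the integers
$$u_0(y)=\frac1{1-4y^2},\qquad u_k=p_k*u_0,\qquad q_k=\max(u_k,0).$$
Then $q_0$ is the indicator of $\{0\}$. Since $u_k=p_1*u_{k-1}$, we have $q_k\le p_1*q_{k-1}$, and hence $q_k\le p_k$.

Observe a unit as follows. After its $k$th count, if $N_k=y$, continue with probability
$$q_k(y)\big/(p_1*q_{k-1})(y),$$
where $0/0=0$. Let $\tau\ge1$ be the number of counts taken. By induction, $P_x[\tau>k,N_k=y]=q_k(y)$. Since $N_k$ is sufficient,
$$P_\theta[\tau>k,\ N_k=y]=\frac{q_k(y)}{p_k(y)}\,p_k(y;\theta).\tag{8}$$

The passage from $u_k$ to a stopping time is the one used in maximal coupling [Pitman (1976)]. Lemma A.1 shows that the continuation region is asymptotically $|N_k-kx|<A\sigma\sqrt k$. Thus $\tau$ is a randomized relative of the exit times of Breiman (1967), with the advantage that (8) is exact.

For $h=2^{-J}$, put
$$\tau_h=\min(\tau,h^{-2}),\qquad S_h=N_{\tau_h}-x\tau_h,\qquad m_h(\theta)=E_\theta\tau_h,\qquad\beta=\frac14\int_{-A}^A\frac{H'(z)}{\varphi(z)}dz.$$
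Wald's identity gives $E_\theta S_h=\delta\,m_h(\theta)$. The next theorem is proved in the Appendix.

**THEOREM 2.1.** *The following hold for $\theta\in[a',b']$.*

(i) $|m_h^{(j)}(\theta)|\le C(|\delta|+h)^{-j-1}$ *for* $0\le j\le3$.

(ii) $|\delta|\,m_h(\theta)\to\beta$ *whenever $\delta\to0$ and $h/\delta\to0$.*

(iii) *For every $\varepsilon>0$,* $E_\theta S_h^2\le(A^2\sigma^2+\varepsilon)m_h(\theta)+C_\varepsilon$.

### 2.2. *Estimating smooth corrections*

Put $T_n=\lfloor n/\log^2n\rfloor$. A *probe* $(\tau,Y)$ consists of a randomized stopping time $1\le\tau\le T_n$ for one unit and a statistic $Y$ available at that time. It is *blind* if $\tau$ is drawn before any count is seen.

For $0<h\le1$, an *$h$-bump* is a function $\phi\in C^2(\mathbb R)$ with $|\phi''|\le h^{-2}$ that vanishes outside $[t-h,t+h]$ for some $t\in[a,b]$. The following lemma is also proved in the Appendix.

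**LEMMA 2.2.** *Let $\phi=\sum_i\lambda_i\phi_i$ on $[a,b]$, where the sum is finite and $\phi_i$ is an $h_i$-bump with $h_i\ge h\ge T_n^{-1/2}$. Put $\Lambda=\sum_i|\lambda_i|$. There is a probe, not depending on $f$, such that*
$$\Big|E_fY-\int\phi f\Big|\le\frac{C\Lambda}{hT_n},\qquad E_f\tau\,E_fY^2\le C\Lambda^2,$$
*uniformly over any uniformly bounded set of densities. There is also a blind probe with the same bias bound and*
$$E_f\tau\,E_fY^2\le C\Big(\sum_i|\lambda_i|h_i^{-1/2}\Big)^2.$$
*For a single bump, the law of the blind $\tau$ depends only on $n$ and the width of the bump.*

To *run* a probe with budget $m$, apply it to successive new units as long as at least $T_n$ counts remain. Let $\bar Y$ be the average of the results.

**LEMMA 2.3.** *If $m\ge n(\log n)^{-1/4}$, there is an event $\Omega$ with $P_f(\Omega^c)=o(n^{-2})$ and*
$$E_f\big[(\bar Y-E_fY)^2;\Omega\big]\le(1+o(1))\,\frac{E_f\tau\ \mathrm{Var}_fY}{m}.$$
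*The $o$ terms depend only on $n$.*

PROOF. Let $\bar\tau=E_f\tau$ and $\varepsilon=(\log n)^{-1/4}$. The number $N^*$ of units used is a bounded stopping time for the i.i.d. pairs $(\tau_i,Y_i)$. Wald's identities give $EN^*\le m/\bar\tau$ and
$$E\Big(\sum_{i\le N^*}(Y_i-EY)\Big)^2\le\frac m{\bar\tau}\,\mathrm{Var}\,Y.$$
The stated bound follows for $\Omega=\{N^*>(1-\varepsilon)m/\bar\tau\}$.

On $\Omega^c$, the sum of the first $\lfloor(1-\varepsilon)m/\bar\tau\rfloor$ of the $\tau_i$ exceeds $m-T_n$, which is at least $(1-\varepsilon/2)m$ for large $n$. This sum has mean at most $(1-\varepsilon)m$ and variance at most $mT_n$. By Bernstein's inequality,
$$P(\Omega^c)\le\exp\{-\varepsilon^2m/(10T_n)\}\le\exp\{-(\log n)^{5/4}/10\}.\qquad\square$$

We always truncate estimators to a bounded interval containing the possible values of the target. The contribution of $\Omega^c$ is then negligible.

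### 2.3. *Mean squared error*

Define
$$\kappa_\nu(f)=\Big(\frac{A\sigma f(x)}{2\nu+2}\Big)^2.$$

**THEOREM 2.4.** (a) *For each $\nu>0$ there are designs and estimators $\hat F_n$ such that, for every $M$ and uniformly in $f\in\mathscr F_{\nu,M}$,*
$$\frac n{\log^2n}E_f\big(\hat F_n-F(x)\big)^2\le\kappa_\nu(f)+o(1).\tag{9}$$

(b) *There is one sequence of designs and estimators whose MSE is $O(n^{-1}\log^2n)$ uniformly over every uniformly bounded set of densities on $[a,b]$.*

REMARKS.

1. The budget is never exceeded, and the procedures use neither $M$ nor $f(x)$. They do depend on $x$.
2. Part (b) is automatic adaptation in the sense of Hengartner (1997). Its order is the one obtained by Giles and Haji-Ali (2019) with a different algorithm.

PROOF. For (a), choose $h=2^{-J}\asymp n^{-1/(2\nu+2)}$ and put $L=\log(1/h)$. The main probe is $(\tau_h,Y_1)$, where $Y_1=\frac12-S_h/(2\beta)$.

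By Theorem 2.1(i), for each fixed $Q$ the regions $|\delta|\le Qh$ and $|\delta|\ge1/Q$ contribute $O(1)$ to $\int m_hf$. Between these regions, $|\delta|m_h(\theta)f(\theta)$ is uniformly close to $\beta f(x)$ when $Q$ is large, by (ii) and equicontinuity. Hence
$$E_f\tau_h=(2\beta f(x)+o(1))L.$$
Together with (iii), this gives, uniformly in $f$,
$$E_f\tau_h\ \mathrm{Var}_fY_1\le\big(A^2\sigma^2f(x)^2+o(1)\big)L^2.\tag{10}$$

To correct the bias, take a smooth kernel $K$ supported in $(-1,1)$, with integral one and vanishing moments of orders $1,\dots,r+1$. Let $\Phi_h(\theta)=\int_{-\infty}^{-\delta/h}K$. Then
$$\int\Phi_hf=\int K(u)F(x-hu)\,du=F(x)+O(h^{\nu+1}).\tag{11}$$
It remains to estimate $\int R_hf$, where
$$R_h(\theta)=\Phi_h(\theta)-E_\theta Y_1=\Phi_h(\theta)-\frac12+\frac{\delta\,m_h(\theta)}{2\beta}.$$
By Theorem 2.1, $|R_h^{(i)}|\le C(|\delta|+h)^{-i}$ for $i\le3$. Moreover, $R_h\to0$ when $\delta\to0$ and $h/\delta\to0$.

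Let $\chi$ be smooth, equal to one on $[-\frac12,\frac12]$ and zero outside $[-1,1]$. Put $\chi_j=\chi(2^j\delta)$ and fix a large $j_0$. Then
$$R_h=R_h(1-\chi_{j_0})+\sum_{j=j_0}^{J-1}R_h(\chi_j-\chi_{j+1})+R_h\chi_J.\tag{12}$$
By a fixed partition of unity, the first term equals on $[a,b]$ a combination of boundedly many bumps of fixed width, with bounded coefficients. The last term is a bounded multiple of an $h$-bump. The $j$th middle term is $\lambda_j$ times a $2^{-j}$-bump, and the Landau–Kolmogorov inequality $\|g''\|_\infty\le C\|g\|_\infty^{1/3}\|g'''\|_\infty^{2/3}$ allows us to take
$$\lambda_j\le C\sup\{|R_h(\theta)|^{1/3}:\ 2^{-j-2}\le|\delta|\le2^{-j}\}.$$
So the $\lambda_j$ are bounded, and they tend to zero as $\min(j,J-j)\to\infty$. The sum $\Lambda_n$ of the absolute values of all the coefficients is therefore $o(\log n)$. It does not depend on $f$.

Let $(\tau_2,Y_2)$ be the probe of Lemma 2.2 for $R_h$, and put
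$$\varepsilon_n=\max\{\Lambda_n/\log n,\ (\log n)^{-1/4}\}\to0.$$
Run this probe with budget $\lceil\varepsilon_nn\rceil$, and run the main probe with the remaining counts. Let $\hat F_n$ be $\bar Y_1+\bar Y_2$, truncated to $[0,1]$.

The mean $E_fY_1+E_fY_2$ differs from $F(x)$ by $O(h^{\nu+1}+\Lambda_n/(hT_n))=O(n^{-1/2})$. The bound of Lemma 2.3 for $\bar Y_2$ is at most $C\Lambda_n^2/(\varepsilon_nn)=o(n^{-1}\log^2n)$. Lemma 2.3 for $\bar Y_1$, (10) and Minkowski's inequality now give (9).

For (b), use the smallest $h=2^{-J}$ with $h^{-2}\le T_n$, so that $h\asymp n^{-1/2}\log n$. For bounded densities, the error in (11) is $O(h)$ and the left side of (10) is $O(L^2)$. The proof of Lemma 2.2 bounds the bias of $Y_2$ by $C\sum_i|\lambda_i|/(h_iT_n)$. For the decomposition (12), this is $O(1/(hT_n))=O(h)$. The rest of the argument is unchanged. □

## 3. Optimal constant

In Theorems 3.1 and 3.2, $f_0$ is any density that is positive on $[a,b]$ and belongs to $\mathscr F_{\nu,M_0}$ for some $M_0<M$.

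**THEOREM 3.1.** *For every $\varepsilon>0$ and every sequence of designs and estimators,*
$$\liminf_{n\to\infty}\ \sup_{f\in\mathscr F_{\nu,M},\ \|f-f_0\|_\infty\le\varepsilon}\ \frac n{\log^2n}E_f\big(\hat F_n-F(x)\big)^2\ge\kappa_\nu(f_0).$$
*Consequently (1) holds. For a general family (2), it holds with the factor $x$ replaced by $V(x)$.*

**THEOREM 3.2.** *If a sequence of designs and estimators satisfies (9) uniformly over $\mathscr F_{\nu,M}$, then*
$$\frac n{\log^2n}E_{f_0}\big(\hat F_n-F_0(x)\big)^2\to\kappa_\nu(f_0).$$
*In particular, no sequence satisfies (9) for two different values of $\nu$.*

REMARKS.

1. The factor $\log^2n$ in nested simulation therefore cannot be removed, in general, by a method that sees the units only through their counts.
2. The proof explains the boundary in Section 2. In the least favorable direction, a unit stopped at standardized position $z$ supplies information per count asymptotically proportional to $H(z)^2$. This is largest at $z=\pm A$.

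Two lemmas are needed. The first reduces an arbitrary design to a calculation for one unit.

**LEMMA 3.3.** *Let $g$ be bounded, and let $f_t=f_0+tg$, $|t|\le t_0$, be densities bounded away from zero. Put*
$$D_t(k,y)=\frac{\int g(\theta)p_k(y;\theta)\,d\theta}{\int f_t(\theta)p_k(y;\theta)\,d\theta}.$$
*If a design takes $k_i$ counts with total $y_i$ from unit $i$, its Fisher information for $t$ is*
$$\mathcal I(t)=E_t\sum_iD_t(k_i,y_i)^2\le n\sup_{k\ge1,\,y}\frac{D_t(k,y)^2}{k}.\tag{13}$$

PROOF. Number the units in order of first use, so that only $n$ of them are involved. Up to a factor free of $t$, the likelihood is $\prod_i\int f_t(\theta)p_{k_i}(y_i;\theta)\,d\theta$. The score is therefore $\sum_iD_t(k_i,y_i)$.

Evaluated after each step, the $i$th summand is the conditional expectation of $(g/f_t)(\theta_i)$ given the data so far. It is a bounded martingale starting at $\int g=0$. At each step at most one of these martingales moves, so they are orthogonal. This proves the equality. The inequality follows from $\sum_ik_i\le n$. □

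We use (13) with the van Trees inequality [Gill and Levit (1995)]. Under the prior density $t_0^{-1}\cos^2(\pi t/2t_0)$ on $[-t_0,t_0]$, every estimator satisfies
$$E(\hat t-t)^2\ge\big(E\,\mathcal I(t)+\pi^2/t_0^2\big)^{-1}.\tag{14}$$

**LEMMA 3.4.** *Let $\gamma(\theta)=p_k(y;\theta)/\int_a^bp_k(y;u)\,du$, and let $I\subset(a,b)$ be a compact interval. For all $k\ge1$, all possible totals $y$ and all $\theta\in I$,*
$$|\gamma^{(j)}(\theta)|\le Ck^{(j+1)/2}e^{-c\zeta},\qquad j\le2,$$
*where $\zeta=|y-k\theta|/\sqrt k$. In particular, $\int_I|\gamma^{(j)}|\le Ck^{j/2}$.*

PROOF. Let $d$ be the distance from $I$ to $\{a,b\}$. Move from $\theta$ in the direction of $y/k$ by $v/\sqrt k$, where $0\le v\le d$. By (4), the derivative of $\log\gamma$ with respect to $v$ is $(\zeta-v)/V\ge c\zeta-C$. Integrating $\gamma$ over the points with $d/2\le v\le d$ gives $1\ge ck^{-1/2}e^{c\zeta}\gamma(\theta)$. Now apply (5). □

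PROOF OF THEOREM 3.1. Let $\omega$ be smooth, with $0\le\omega\le1$, with support in $[\eta_0,1-\eta_0]$ for some $\eta_0>0$, and with integral $\bar\omega>0$. Put
$$L=\frac{\log n}{2\nu+2},\qquad g(\theta)=\frac1\delta\,\omega\Big(\frac{\log(1/|\delta|)}L\Big),\qquad t_0=\frac{\log n}{\sqrt n}.$$
The function $g$ is odd about $x$ and is supported where $e^{-(1-\eta_0)L}\le|\delta|\le e^{-\eta_0L}$. It satisfies $|g^{(j)}|\le C_j|\delta|^{-j-1}$. Its supremum and its Hölder constant of order $\nu$ are therefore $O(n^{(1-\eta_0)/2})$.

For large $n$, it follows that all $f_t=f_0+tg$ with $|t|\le t_0$ belong to $\mathscr F_{\nu,M}$, and they converge uniformly to $f_0$. Also
$$F_t(x)=F_0(x)-tL\bar\omega.\tag{15}$$

Put $\mathcal I_n=n/(A\sigma f_0(x))^2$. We claim that
$$n\sup_{k\ge1,\ y,\ |t|\le t_0}D_t(k,y)^2/k\le(1+o(1))\,\mathcal I_n.\tag{16}$$
Consider any sequence $(k,y,t)$ depending on $n$. Write
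$$s=\sigma/\sqrt k,\qquad z=(y-kx)/(\sigma\sqrt k),\qquad\Gamma(v)=s\gamma(x+sv).$$
Then $D_t=\int g\gamma/\int f_t\gamma$, and the denominator is bounded away from zero. For the numerator,
$$s\int g\gamma=\int_0^\infty\omega\Big(\frac{-\log(sv)}L\Big)\frac{\Gamma(v)-\Gamma(-v)}v\,dv.\tag{17}$$
The integrand vanishes unless $sv\le e^{-\eta_0L}$. Lemma 3.4 gives $|\Gamma(v)|+|\Gamma'(v)|\le Ce^{-c|v-z|}$ when $s|v|\le e^{-\eta_0L}$. Using the mean value theorem for $v\le1$, we see that the integrand is bounded in absolute value by
$$C(1+v)^{-1}e^{-c|v-|z||}.$$

After passing to a subsequence, one of three cases occurs.

If $k$ is bounded, the range of integration shrinks to zero, so (17) tends to zero. If $|z|\to\infty$, the displayed bound again shows that (17) tends to zero.

In the remaining case, $k\to\infty$ and $z\to z_0\in\mathbb R$. By (4),
$$\log\frac{\Gamma(v)}{\Gamma(z)}=-\int_z^v(u-z)\frac{\sigma^2}{V(x+su)}\,du.$$
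This tends to $-(v-z_0)^2/2$, and it is at most $-c(v-z)^2$ when $x+sv\in[a,b]$. Hence $\Gamma(v)\to\varphi(v-z_0)$ and $\int f_t\gamma\to f_0(x)$. Since $\omega$ is Lipschitz and $L\to\infty$, along a further subsequence the first factor in (17) tends to a constant $\omega^*\in[0,1]$ that does not depend on $v$. By dominated convergence and (6),
$$sD_t(k,y)\to\omega^*H(z_0)/f_0(x).$$
As $|H|\le1/A$, this proves (16).

The prior information $\pi^2/t_0^2$ is $o(n)$. By (13)–(16), the maximal MSE over the $f_t$ is at least
$$(1-o(1))\frac{L^2\bar\omega^2}{\mathcal I_n}=(1-o(1))\,\bar\omega^2\kappa_\nu(f_0)\frac{\log^2n}n.$$
Now let $\bar\omega\to1$.

Finally, mixing any member of $\mathscr F_{\nu,M}$ with a small amount of the uniform density produces an admissible $f_0$. So $f_0(x)$ can be taken arbitrarily close to $\bar f$. Together with Theorem 2.4(a), this gives (1). □

PROOF OF THEOREM 3.2. We use the differential inequality method of Hodges and Lehmann (1951). Only the lower bound needs proof, so we may assume $0\le\hat F_n\le1$. In the preceding submodel, put
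$$u=t\sqrt{\mathcal I_n},\qquad\hat u=\sqrt{\mathcal I_n}\,\frac{F_0(x)-\hat F_n}{L\bar\omega},\qquad B(u)=E_u\hat u-u.$$
The range of $u$ expands to the whole line. The information for $u$ is at most $1+o(1)$. By (9), $E_u(\hat u-u)^2\le\bar\omega^{-2}+o(1)$ uniformly.

Given $\varepsilon>0$, take $\bar\omega^{-2}<1+\varepsilon^2$. For large $n$, the Cramér–Rao inequality gives $B^2+(1+B')^2\le1+\varepsilon^2$, and hence $2B'\le\varepsilon^2-B^2$. If $B\ge2\varepsilon$ at a point of $[-1,1]$, then $B$ grows with slope at least $3\varepsilon^2/2$ as we move left from that point. This contradicts $B^2\le1+\varepsilon^2$ for large $n$. The case $B\le-2\varepsilon$ is excluded by moving right. Thus $|B|<2\varepsilon$ on $[-1,1]$.

Fix $u\in(4\varepsilon,1]$. The likelihood ratio of $f_t$ to $f_0$ is $\prod_i(1+tD_i)$, where $D_i=D_0(k_i,y_i)$. Since $|tD_i|\le|t|\,\|g/f_0\|_\infty=o(1)$,
$$\prod_i(1+tD_i)^2\le\prod_i(1+2tD_i)\ \exp\Big\{(1+o(1))t^2\sum_iD_i^2\Big\}.$$
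The product on the right is the likelihood ratio of $f_{2t}$ to $f_0$, so it has mean one. By (16), the exponent is at most $u^2+o(1)$ for every outcome. The Cauchy–Schwarz inequality now gives
$$(u-4\varepsilon)^2\le(E_u\hat u-E_0\hat u)^2\le\big(e^{u^2+o(1)}-1\big)E_0\hat u^2.$$
The normalized risk at $f_0$ equals $\bar\omega^2\kappa_\nu(f_0)E_0\hat u^2$. Let $n\to\infty$, then $\varepsilon\to0$, and then $u\to0$. For the last assertion of the theorem, take $f_0$ uniform. □

## 4. The density and other linear functionals

The same lemmas show for which targets sequential design improves the rate.

**THEOREM 4.1.** *For every $\nu>0$ and fixed $x\in(a,b)$, the minimax risks over $\mathscr F_{\nu,M}$, optimized over the indicated designs, have the following orders.*

| Risk | Nonsequential designs | All designs |
|---|---|---|
| MSE for $F(x)$ | $n^{-(2\nu+2)/(2\nu+3)}$ | $n^{-1}\log^2n$ |
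| MSE for $f(x)$ | $n^{-2\nu/(2\nu+3)}$ | $n^{-2\nu/(2\nu+2)}$ |
| MISE for $f$ on $[a,b]$ | $n^{-2\nu/(2\nu+3)}$ | $n^{-2\nu/(2\nu+3)}$ |

PROOF. The sequential entry for $F(x)$ has been proved. For the sequential entry for $f(x)$, take $h\asymp n^{-1/(2\nu+2)}$. For all other entries, take $h\asymp n^{-1/(2\nu+3)}$. In both cases $1/(hT_n)=o(n^{-1/2})$, so the bias in Lemma 2.2 is negligible.

*Upper bounds.* We apply Lemmas 2.2 and 2.3. A smooth kernel of order $r$ and bandwidth $h$ has bias $O(h^\nu)$ and is $O(1/h)$ times an $h$-bump. The MSE for $f(x)$ is therefore $O(h^{2\nu}+1/(nh^2))$. With the blind probe, it is $O(h^{2\nu}+1/(nh^3))$.

Running a blind probe is a nonsequential design, and here one design serves all points. Using one-sided kernels near $a$ and $b$ and integrating gives the MISE bound.

For $F(x)$, decompose $\Phi_h$ as in (12). The coefficients are bounded, so $\sum_i|\lambda_i|h_i^{-1/2}\le Ch^{-1/2}$. The blind probe gives MSE $O(h^{2\nu+2}+1/(nh))$.

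*Lower bounds.* Let $f_0$ be uniform. Let $\chi_*$ be smooth and supported in $(-1,1)$, with $\chi_*(0)\ne0$ and $\chi_*'(0)\ne0$. Put $G=h^{\nu+1}\chi_*(\delta/h)$ and $g=G'$. For a small constant $t_0$, the $f_t$ lie in $\mathscr F_{\nu,M}$ and are bounded away from zero. The slopes in $t$ of $F_t(x)$ and $f_t(x)$ have orders $h^{\nu+1}$ and $h^\nu$. By (14), it suffices to show that $\mathcal I(t)$ is bounded.

Integration by parts and Lemma 3.4 give $|D_t|\le Ch^{\nu+1}\sqrt k$. Hence $\mathcal I(t)\le Cnh^{2\nu+2}$ for every design. For fixed $k$, the Cauchy–Schwarz inequality gives
$$E_tD_t(k,N_k)^2=\sum_y\frac{\big(\int G\,\partial_\theta p_k(y;\theta)\,d\theta\big)^2}{\int f_t\,p_k(y;\theta)\,d\theta}\le k\int\frac{G^2}{Vf_t}\le Ckh^{2\nu+3}.$$
Hence $\mathcal I(t)\le Cnh^{2\nu+3}$ for nonsequential designs. This proves the pointwise bounds.

For the MISE, take $m\asymp1/h$ translates $g_l$ of $g$, with disjoint supports in a fixed compact interval $I\subset(a,b)$. Consider $f_0+\sum_lt_lg_l$, with independent priors as in (14). Let $D_l$ and $\mathcal I_l$ refer to the coordinate $t_l$. Disjointness gives
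$$\sum_l|D_l(k,y)|\le Ch^{\nu+1}\int_I|\gamma'|\le Ch^{\nu+1}\sqrt k.$$
So $\sum_l\mathcal I_l\le Cnh^{2\nu+2}\le Cm$ for every design. By (14) and Jensen's inequality, $\sum_lE(\hat t_l-t_l)^2\ge cm$. Apply this to $\hat t_l=\int(\hat f-f_0)g_l/\int g_l^2$. Bessel's inequality shows that the average MISE is at least $cmh^{2\nu+1}\ge ch^{2\nu}$. □

Now let $\mu\ne0$ be a finite signed measure supported in the interior of a compact interval $I\subset(a,b)$. Fix a compactly supported orthonormal wavelet basis with more than $\nu+2$ continuous derivatives, whose mother wavelet $\psi$ has as many vanishing moments [Daubechies (1992)]. Start it at a level $j_0$ at which the supports are shorter than one and than half the distance from $\operatorname{supp}\mu$ to $I^c$. Put
$$\mu_{jl}=\int\psi(2^j\theta-l)\,d\mu(\theta),\qquad\mu_j=\sum_l|\mu_{jl}|.$$

**THEOREM 4.2.** *Let $\nu$ be a noninteger. Over $\mathscr F_{\nu,M}$ and all designs, the minimax root MSE for $\int f\,d\mu$ has order*
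$$n^{-1/2}+\sum_{j\ge j_0}\mu_j\min\big(2^jn^{-1/2},\,2^{-j\nu}\big).$$
*In particular, the rate $n^{-1/2}$ is attainable if and only if $\sum_j2^j\mu_j<\infty$, that is, if and only if $\mu$ has a density in the Besov space $B^1_{1,1}$.*

PROOF. We use the wavelet characterization of Hölder and Besov spaces [Meyer (1992), Chapter 6]. For wavelets supported in $I$, the coefficient of $\psi(2^j\theta-l)$ in the expansion of $f\in\mathscr F_{\nu,M}$ is $O(2^{-j\nu})$. Conversely, for noninteger $\nu$, a wavelet series with such coefficients has bounded Hölder norm.

Choose $2^J\asymp n^{1/(2\nu+2)}$. Up to an error $O(\sum_{j>J}\mu_j2^{-j\nu})$, the target is $\int\phi f$, where $\phi$ is a fixed finite combination of scaling functions plus
$$\sum_{j_0\le j\le J}\sum_l2^j\mu_{jl}\,\psi(2^j\theta-l).$$
This is a combination of bumps with $\Lambda\le C(1+\sum_{j\le J}2^j\mu_j)$. Since $2^J/T_n=o(n^{-1/2})$, Lemmas 2.2 and 2.3 give the upper bound.

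For the lower bound, let $f_0$ be uniform and put
$$g=\sum_{j\ge j_0}\min(2^jn^{-1/2},2^{-j\nu})\,g_j,\qquad g_j=\sum_l\operatorname{sign}(\mu_{jl})\,\psi(2^j\theta-l).$$
For a small constant $t_0$, the $f_t$ lie in the class and are bounded away from zero. Each $g_j$ is bounded by $C$ and is the second derivative of a function supported in $I$ and bounded by $C4^{-j}$. By Lemma 3.4,
$$|D_t(k,y)|\le Cn^{-1/2}\sum_j2^j\min(1,4^{-j}k)\le C\sqrt{k/n}.$$
Thus $\mathcal I(t)\le C$. By (14), the root MSE is at least $c\int g\,d\mu$, and $\int g\,d\mu$ is the sum in the theorem.

For the term $n^{-1/2}$, use instead a fixed smooth $g$ with $\int g=0$ and $\int g\,d\mu\ne0$. Then $D_t$ is bounded, so $\mathcal I(t)\le Cn$. The last assertion follows by multiplying the rate by $\sqrt n$ and using monotone convergence. □

## APPENDIX

**Proofs of Theorem 2.1 and Lemma 2.2.** We first locate the continuation region. Write $z=(y-kx)/(\sigma\sqrt k)$.

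**LEMMA A.1.** *As $k\to\infty$, $4\sigma^2k\,u_k(y)=H'(z)+o(1)$ uniformly in $y$. Moreover, there are finite numbers $A_k\to A$ such that $q_k(y)=0$ when $|z|>A_k$.*

PROOF. The Fourier series of $u_0$ is $\sum_yu_0(y)e^{iy\xi}=\frac\pi2|\sin(\xi/2)|$. Put
$$d=y-kx,\qquad e_k(\xi)=E_xe^{i\xi(N_k-kx)},\qquad G(\xi)=|\sin(\xi/2)|\,e_k(\xi).$$
Then
$$4u_k(y)=\int_{-\pi}^\pi G(\xi)e^{-id\xi}d\xi.\tag{18}$$
On $[-\pi,\pi]$ we have $|e_1|\le e^{-c\xi^2}$, because $w_0w_1>0$, and also $|e_1'|\le C|\xi|$. Since $e_k=e_1^k$,
$$|e_k^{(j)}(\xi)|\le Ck^{j/2}e^{-ck\xi^2},\qquad j\le3.\tag{19}$$
By dominated convergence, the function $\sigma\sqrt k\,G(v/(\sigma\sqrt k))$, restricted to $|v|\le\pi\sigma\sqrt k$, tends to $\frac12|v|e^{-v^2/2}$ in $L_1$. By (6), the Fourier transform of this limit is $H'$. This proves the first assertion.

Next integrate (18) by parts three times, on each side of zero. The terms at $\pm\pi$ cancel, because each $G^{(j)}(\xi)e^{-id\xi}$ has period $2\pi$. At zero, $G'$ jumps by one, while $G$ and $G''$ have no jump, since $e_k'(0)=0$. By (19), $\int|G'''|\le C\sqrt k$. Hence
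$$4u_k(y)=-d^{-2}\big(1+O(\sqrt k/|d|)\big).$$
So there is a constant $C_0$ such that $u_k(y)<0$ for all $k$ when $|z|\ge C_0$. On $A+\varepsilon\le|z|\le C_0$, the first assertion and (7) give $u_k(y)<0$ for large $k$. □

PROOF OF THEOREM 2.1. Put $s_k=q_k/p_k\le1$ on the support of $p_k$, and let $\Psi=\max(H',0)/\varphi$. The function $\Psi$ is even, continuous and supported in $[-A,A]$. Lemma A.1 and the local limit theorem give
$$s_k(y)\le Ck^{-1/2}\,1\{|z|\le C_0\},\qquad4\sigma\sqrt k\,s_k(y)=\Psi(z)+o(1),\tag{20}$$
uniformly in $y$. By (8),
$$Q_k(\theta):=P_\theta[\tau>k]=\sum_ys_k(y)p_k(y;\theta),\qquad m_h=1+\sum_{1\le k<h^{-2}}Q_k.$$

When $|z|\le C_0$, we have $1+\sqrt k|\delta|\le C(1+\zeta)$. Thus (5) and the moment bounds give
$$|Q_k^{(j)}(\theta)|\le Ck^{(j-1)/2}(1+\sqrt k|\delta|)^{-6},\qquad j\le3.\tag{21}$$
The sum of the right side over $k<h^{-2}$ is at most $C\min(|\delta|^{-1},h^{-1})^{j+1}$. This proves (i).

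For (ii), let $\delta\to0$ and $k\delta^2/\sigma^2\to w>0$. By (20), the central limit theorem and the evenness of $\Psi$,
$$4\sigma\sqrt k\,Q_k(\theta)\to\int\Psi(z)\varphi(z-\sqrt w)\,dz.$$
Write $|\delta|\sum_kQ_k$ as an integral over $w$, with $k=\lceil w\sigma^2/\delta^2\rceil$. By (21), the integrand is at most $Cw^{-1/2}(1+\sqrt w)^{-6}$. The upper limit tends to infinity, since $h/\delta\to0$. Therefore
$$|\delta|m_h(\theta)\to\frac14\int_0^\infty w^{-1/2}\int\Psi(z)\varphi(z-\sqrt w)\,dz\,dw=\frac12\int\Psi(z)\int_{-\infty}^z\varphi(v)\,dv\,dz.$$
Since $\Psi$ is even, the last expression is $\frac14\int\Psi=\beta$.

For (iii), the unit was still under observation after $\tau_h-1$ counts. By Lemma A.1,
$$\big(N_{\tau_h-1}-x(\tau_h-1)\big)^2\le(A^2\sigma^2+\varepsilon)\tau_h+C_\varepsilon.$$
For the last count and any $Q>0$, Wald's identity gives
$$E_\theta(X_{\tau_h}-x)^2\le Q^2+m_h(\theta)\,E_\theta\big[(X-x)^2;\,|X-x|>Q\big].$$
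The last expectation tends to zero as $Q\to\infty$, uniformly in $\theta$. Combine the two bounds using $(u+v)^2\le(1+\varepsilon)u^2+(1+1/\varepsilon)v^2$, and then take $Q$ large. Since $\varepsilon$ is arbitrary, (iii) follows. □

PROOF OF LEMMA 2.2. First let $\phi$ be a single $h$-bump centered at $t$. Then $|\phi|\le1$. Put $\rho=1+|\theta-t|/h$, so that $\int\rho^{-2}d\theta\le2h$. The norms $\|\cdot\|_p$ below refer to $P_\theta$.

*The blind probe.* We use the randomized multilevel differences of Rhee and Glynn (2015) and Blanchet and Glynn (2015). Let $l_0$ and $l_1$ be the largest integers with $2^{l_0}\le h^{-2}$ and $2^{l_1}\le T_n$. Let $\bar X_l$ be the mean of the first $2^l$ counts, and let $\bar X_l'$ be the mean of the next $2^l$. Define
$$\Delta_{l_0}=\phi(\bar X_{l_0}),\qquad\Delta_l=\phi(\bar X_l)-\tfrac12\phi(\bar X_{l-1})-\tfrac12\phi(\bar X_{l-1}'),\quad l_0<l\le l_1.$$
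Draw $l^*\in\{l_0,\dots,l_1\}$ with probabilities $\pi_l\propto2^{-3(l-l_0)/2}$. Take $2^{l^*}$ counts and report $Y^0=\Delta_{l^*}/\pi_{l^*}$. The expected cost is $O(h^{-2})$, and $E_\theta Y^0=E_\theta\phi(\bar X_{l_1})$ by telescoping.

For $l>l_0$, we have $|\Delta_l|\le h^{-2}(\bar X_{l-1}-\bar X_{l-1}')^2$. Hence $\|\Delta_l\|_8\le C2^{l_0-l}$ for all $l\ge l_0$. Also, $\Delta_l=0$ unless one of the means in its definition lies in $[t-h,t+h]$. By the moment bounds, this event has probability at most $C\rho^{-16}$. Hölder's inequality gives
$$\|\Delta_l\|_4\le C2^{l_0-l}\rho^{-2}.\tag{22}$$
It follows that $E_f(Y^0)^2\le Ch$.

The same argument applies to the Taylor remainder $\phi(\bar X_{l_1})-\phi(\theta)-\phi'(\theta)(\bar X_{l_1}-\theta)$. It gives $|E_\theta Y^0-\phi(\theta)|\le Ch^{-2}T_n^{-1}\rho^{-2}$. After integration against $f$, the bias is at most $C/(hT_n)$.

*The sequential probe.* For $0\le l\le l_0$, put
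$$c_l=2^l\,2^{-(l_0-l)/2},\qquad W_l=\Big(1+\sum_{i\le l}c_i(\bar X_i-t)^2\Big)^{-1}.$$
Draw an independent uniform variable $U$. Abandon the unit and report $Y=0$ at the first time $2^l$, $l\le l_0$, at which $U>W_l$. If there is no such time, complete the blind probe and report $Y=Y^0/W_{l_0}$. Given all the counts and $l^*$, the probability of completion is $W_{l_0}$. Hence $E_\theta Y=E_\theta Y^0$.

Since $\|2^i(\bar X_i-t)^2\|_2\le C\rho^2$ for $i\le l_0$, we have $\|W_{l_0}^{-1}\|_2\le C\rho^2$. By (22),
$$E_\theta Y^2=\sum_l\pi_l^{-1}E_\theta[\Delta_l^2/W_{l_0}]\le C\sum_l2^{3(l-l_0)/2}\,4^{l_0-l}\rho^{-2}\le C\rho^{-2}.$$
Thus $E_fY^2\le Ch$ for this probe as well.

For the cost, note that
$$W_l\le\frac1{1+c_l(\bar X_l-t)^2}\le\frac{2\{1+c_l(\bar X_l-\theta)^2\}}{1+c_l(\theta-t)^2}.$$
The numerator has bounded mean, because $c_l\le2^l$. So $E_fW_l\le Cc_l^{-1/2}$, and
$$E_f\tau\le1+\sum_{l<l_0}2^lE_fW_l+Ch^{-2}E_fW_{l_0}\le C\sum_{l\le l_0}2^{l/2}2^{(l_0-l)/4}\le C/h.$$

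*Sums of bumps.* Select an index $i$ with probability $\pi_i'$, apply the probe for $\phi_i$, and multiply its result by $\lambda_i/\pi_i'$. The bias is at most $C\sum_i|\lambda_i|/(h_iT_n)$, and the second moment is at most $C\sum_i\lambda_i^2h_i/\pi_i'$.

For the sequential probes, the expected cost is at most $C\sum_i\pi_i'/h_i$, and we take $\pi_i'\propto|\lambda_i|h_i$. For the blind probes, it is at most $C\sum_i\pi_i'/h_i^2$, and we take $\pi_i'\propto|\lambda_i|h_i^{3/2}$. These choices give the two stated bounds. □

## REFERENCES

BLANCHET, J. H. and GLYNN, P. W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In *Proc. Winter Simulation Conference* 3656–3667.

BREIMAN, L. (1967). First exit times from a square root boundary. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **2**, Part 2, 9–16.

BROADIE, M., DU, Y. and MOALLEMI, C. C. (2011). Efficient risk estimation via nested sequential simulation. *Management Sci.* **57** 1172–1194.

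DAUBECHIES, I. (1992). *Ten Lectures on Wavelets*. SIAM, Philadelphia.

FATHALLAH, H. (2026). Minimax rates for Poisson mixing density estimation under polynomial exposures. arXiv:2609.05567.

GILES, M. B. and HAJI-ALI, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertain. Quantif.* **7** 497–525.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

GORDY, M. B. and JUNEJA, S. (2010). Nested simulation in portfolio risk measurement. *Management Sci.* **56** 1833–1848.

HENGARTNER, N. W. (1997). Adaptive demixing in Poisson mixture models. *Ann. Statist.* **25** 917–928.

HODGES, J. L. and LEHMANN, E. L. (1951). Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Symp. Math. Statist. Probab.* 13–22.

LEE, J. and KENNEDY, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

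LEE, J. C. H. and VALIANT, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. In *Proc. ACM–SIAM Symposium on Discrete Algorithms*.

LOH, W.-L. and ZHANG, C.-H. (1996). Global properties of kernel estimators for mixing densities in discrete exponential family models. *Statist. Sinica* **6** 561–578.

MEYER, Y. (1992). *Wavelets and Operators*. Cambridge Univ. Press.

PITMAN, J. W. (1976). On coupling of Markov chains. *Z. Wahrsch. Verw. Gebiete* **35** 315–322.

RHEE, C.-H. and GLYNN, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* **63** 1026–1043.

ROUEFF, F. and RYDÉN, T. (2005). Nonparametric estimation of mixing densities for discrete distributions. *Ann. Statist.* **33** 2066–2108.

STECKLEY, S. G., HENDERSON, S. G., RUPPERT, D., YANG, R., APLEY, D. W. and STAUM, J. (2016). Estimating the density of a conditional expectation. *Electron. J. Stat.* **10** 736–760.

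WANG, Y., BAHARAV, T. Z., HAN, Y., JIAO, J. and TSE, D. (2022). Beyond the best: estimating distribution functionals in infinite-armed bandits. In *Advances in Neural Information Processing Systems* **35**.

ZHANG, C.-H. (1995). On estimating mixing densities in discrete exponential family models. *Ann. Statist.* **23** 929–945.
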